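# Quadratic Variation Bounds for a Proximal Point Method with Two Resolvent Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boikanyo proved that an anchored method of alternating resolvents converges strongly to a common zero of two maximal monotone operators in a Hilbert space. Under the same hypotheses, we prove more: the squared oscillations of the exact iterates over explicitly separated time intervals have a sum bounded by a constant, independent of the operators, times the squared initial distance. The separation can be dropped, so that the whole orbit has uniformly bounded quadratic variation, in two cases. In the first, the operators are arbitrary, the anchoring weights are $c/n+O(n^{-2})$ with $c>1/2$, and the other parameters converge at the rate $O(1/n)$. In the second, the operators are subdifferentials, the weights are comparable to $1/n$, and the step sizes are comparable to powers of $n$ with exponents above $-1$. Examples show that the exponent $2$ and the threshold $1/2$ are sharp, and that some separation is necessary in general.

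## 1. Introduction

Let $A$ and $B$ be maximal monotone operators on a real Hilbert space $H$ such that $F:=A^{-1}(0)\cap B^{-1}(0)$ is nonempty. Given $u\in H$, consider the problem

$$\text{find the point } p=P_Fu \text{ of } F \text{ nearest to } u. \tag{1.1}$$

For the normal cones of two closed subspaces, it is solved by von Neumann's alternating projections. For general closed convex sets, alternating projections converge weakly to a point of the intersection [2], but not always strongly [3]. The same holds when the resolvents $J^A_t=(I+tA)^{-1}$ and $J^B_t$ are alternated [4]. Strong convergence can be restored by pulling the iterates towards $u$, as in Halpern's iteration [5, 6]. Boikanyo [1] studied the process

$$v_{2n+1}=\alpha_nu+\delta_nv_{2n}+\gamma_nJ^A_{\beta_n}v_{2n},\qquad n\ge0, \tag{1.2}$$

$$v_{2n}=J^B_{\mu_n}\big(\lambda_nu+(1-\lambda_n)v_{2n-1}\big),\qquad n\ge1, \tag{1.3}$$

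where $v_0\in H$, $\alpha_n,\delta_n,\gamma_n,\lambda_n\in[0,1]$, $\alpha_n+\delta_n+\gamma_n=1$, and $\beta_n,\mu_n>0$. The main theorem [1, Theorem 3.1] states that $v_n\to p$ if

$$\alpha_n,\lambda_n\to0,\qquad \sum_n(\alpha_n+\lambda_n)=\infty,\qquad \gamma_n\ge\gamma>0,\quad \beta_n\ge\beta>0,\quad \mu_n\ge\mu>0. \tag{H}$$

Related schemes are treated in [7] and, with vanishing resolvent parameters, in [8].

There is no rate for this convergence that is independent of the operators. Known rates for anchored iterations concern residuals [9] or require additional assumptions, such as an error bound [10]. Without such assumptions, the available information is a *rate of metastability*: given $\varepsilon>0$ and $\chi:\mathbb N\to\mathbb N$, a bound on some $n$ for which the iterates vary by less than $\varepsilon$ on $[n,n+\chi(n)]$. Kohlenbach [11] obtained such rates for Halpern's iteration. The closest work to ours is that of Dinis and Pinto [12], who obtained them for a close variant of (1.2), (1.3). Their construction iterates a function a number of times of order $\varepsilon^{-4}$; see [12, Lemma 2.23 and Theorem 3.2].

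A stronger kind of information is a bound on the total number of jumps of size $\varepsilon$; see [13]. Stronger still is a bound on the quadratic variation

$$V(y)^2:=\sup_{n_1<n_2<\cdots}\ \sum_k\|y_{n_{k+1}}-y_{n_k}\|^2 \tag{1.4}$$

of a sequence $y=(y_n)$. If $V(y)<\infty$, then $y$ converges and makes at most $V(y)^2/\varepsilon^2$ successive jumps of size at least $\varepsilon$. Jones, Ostrovskii, and Rosenblatt [14] proved such a bound for the ergodic averages of a *linear* contraction of $H$; see also [15]. We are not aware of a corresponding inequality for (1.2), (1.3), or for Halpern's iteration of a nonlinear map with weights $1/(n+1)$.

The purpose of this paper is to strengthen [1, Theorem 3.1] to inequalities of this kind. Put

$$R:=\max\{\|u-p\|,\|v_0-p\|\},\qquad a_n:=1-(1-\alpha_n)(1-\lambda_{n+1})\quad(n\geq1).$$

Thus $a_n$ is the total weight given to $u$ in one cycle. Under (H) alone, Theorem 3.1 bounds the sum of the squared oscillations over separated intervals by $140R^2/\gamma$. This implies the theorem of [1], and it gives metastability with $O(\varepsilon^{-2})$ iterations. We then prove the unrestricted inequality $V(v)\le CR$ in two cases:

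- for all maximal monotone operators, if (H) holds, $a_n=c/n+O(n^{-2})$ with $c>1/2$, and $\beta_n,\mu_n,\gamma_n$ converge at the rate $O(1/n)$ (Theorem 3.5);
- for subdifferentials, if $\gamma_n\ge\gamma$ and $a_n,\beta_n,\mu_n$ are comparable to $n^{-1},n^{\sigma},n^{\sigma'}$ with $\sigma,\sigma'>-1$, with no regularity required (Theorem 3.6).

Proposition 3.7 shows that the exponent $2$ and the condition $c>1/2$ are sharp. It also shows that (H) alone does not give any uniform bound on the number of jumps.

## 2. Preliminary Results

Throughout, $F\neq\emptyset$ and $\gamma_n\ge\gamma>0$. The letter $C$ denotes constants that may depend on the scalar parameters, but never on $H$, $A$, $B$, $u$, or $v_0$. We write $s_n\asymp t_n$ if $s_n/t_n$ lies between two positive constants. Intervals of indices consist of integers, and $I_j:=[2^j,2^{j+1})$.

We refer to [16] for the basic theory of monotone operators. Resolvents are firmly nonexpansive, so both $J_t$ and $I-J_t$ are nonexpansive. They also satisfy the standard estimates

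$$\begin{gathered}\|J_sx-J_tx\|\le|1-s/t|\,\|x-J_tx\|\qquad(s,t>0),\\ \|x-J_tx\|\le\|x-J_sx\|\le (s/t)\|x-J_tx\|\qquad(s\ge t>0).\end{gathered} \tag{2.1}$$

For $n\ge1$ put

$$\theta_n:=\frac{\gamma_n}{1-\alpha_n}\in[\gamma,1],\qquad T_n:=\big((1-\theta_n)I+\theta_nJ^A_{\beta_n}\big)J^B_{\mu_n},$$

$$x_n:=\lambda_nu+(1-\lambda_n)v_{2n-1},\qquad w_n:=T_nx_n.$$

Then (1.2), (1.3) become

$$x_{n+1}=a_nu+(1-a_n)w_n,\qquad v_{2n}=J^B_{\mu_n}x_n,\qquad v_{2n+1}=\alpha_nu+(1-\alpha_n)w_n. \tag{2.2}$$

All these points lie in the closed ball $K$ with center $p$ and radius $R$, which is invariant under the resolvents. Since $\max\{\alpha_n,\lambda_{n+1}\}\le a_n\le\alpha_n+\lambda_{n+1}$, condition (H) gives $a_n\to0$ and $\sum a_n=\infty$. For every $y\in H$,

$$\|x_{n+1}-y\|^2=(1-a_n)\|w_n-y\|^2+a_n\|u-y\|^2-a_n(1-a_n)\|u-w_n\|^2. \tag{2.3}$$

For a map $T=((1-\theta)I+\theta J^A_s)J^B_t$ with $0<\theta\leq1$, define its *residual* by

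$$r(x):=\big(x-w,\ \sqrt\theta\,(w-J^A_sw)\big)\in H\times H,\qquad w=J^B_tx.$$

Then $r(p)=0$. Firm nonexpansiveness and the convexity of $\|\cdot\|^2$ give

$$\|Tx-Ty\|^2\le\|x-y\|^2-\|r(x)-r(y)\|^2. \tag{2.4}$$

**Lemma 2.1.** *Assume (H), and put*

$$\rho(y):=\max\{\|y-J^A_\beta y\|,\|y-J^B_\mu y\|\},\qquad L_n:=\beta_n/\beta+\mu_n/\mu.$$

*For $x,y\in K$ and $U\in\{J^B_{\mu_n},T_n\}$,*

$$\|Ux-y\|^2\le\|x-y\|^2+4RL_n\rho(y), \tag{2.5}$$

$$\|T_nx-p\|^2\le\|x-p\|^2-\tfrac\gamma4\rho(T_nx)^2. \tag{2.6}$$

*Proof.* Nonexpansiveness and (2.1) give $\|Uy-y\|\le L_n\rho(y)$. Hence (2.5) follows from
$$\|Ux-y\|^2\le\|Ux-Uy\|^2+2\langle Uy-y,Ux-y\rangle.$$

Let $w=J^B_{\mu_n}x$ and $\xi=\max\{\|x-w\|,\|w-J^A_{\beta_n}w\|\}$. Since $w=J^B_\mu(w+\mu(x-w)/\mu_n)$, we have $\|w-J^B_\mu w\|\le\xi$. Together with (2.1), this gives $\rho(w)\le\xi$. As $\rho$ is $1$-Lipschitz, $\rho(T_nx)\le2\xi$. The residual of $T_n$ at $x$ has squared norm at least $\gamma\xi^2$, so (2.4) yields (2.6). □

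The next lemma compares two steps with different weights, when the anchor is the origin.

**Lemma 2.2.** *Let $T$ and $r$ be any maps satisfying (2.4). Let $a,a'\in[0,1]$, and put $q=(1-a)\|Tx\|^2$ and $q'=(1-a')\|Tx'\|^2$. Then*

$$\begin{aligned}\|(1-a)Tx-(1-a')Tx'\|^2&\le(1-a)(1-a')\big(\|x-x'\|^2-\|r(x)-r(x')\|^2\big)+(a-a')(q'-q)\\&\le(1-|a-a'|)\|x-x'\|^2+(a-a')(q'-q).\end{aligned}$$

*Proof.* Use the identity $\|bX-b'X'\|^2=bb'\|X-X'\|^2+(b-b')(b\|X\|^2-b'\|X'\|^2)$ with $b=1-a$ and $b'=1-a'$. □

The functional $V$ is a seminorm, and $V(y)\le2(\sum\|y_n\|^2)^{1/2}$. For a sequence in a set of diameter at most $2R$, deleting a fixed number of initial terms changes $V$ by at most $CR$. We write $V_j(y)$ for $V$ of the restriction of $y$ to $[2^j,2^{j+1}]$. The following lemma is a form of the usual splitting into long and short variations [14, 17].

**Lemma 2.3.** *Suppose that $0\le Q_j\le4R^2$ and $\|z_j-z_i\|^2\le Q_j-Q_i$ for $j_0\le i<j$. Then every sequence $y=(y_n)_{n\ge2^{j_0}}$ satisfies*

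$$V(y)\le2R+2\Big(\sum_j\|y_{2^j}-z_j\|^2\Big)^{1/2}+3\Big(\sum_jV_j(y)^2\Big)^{1/2}.$$

*Proof.* For $n\in I_j$, write $y_n=z_j+(y_{2^j}-z_j)+(y_n-y_{2^j})$. The first two summands give the first two terms. For the third, the increments inside $I_j$ contribute at most $V_j(y)^2$ to (1.4). An increment from $I_i$ to another block $I_j$ contributes at most $2V_i(y)^2+2V_j(y)^2$, and each block takes part in at most two such increments. □

We also need a discrete form of the embedding of fractional Sobolev spaces into spaces of finite variation [18].

**Lemma 2.4.** *Let $s>1/2$. For every finite interval $I$,*

$$V(y|_I)^2\le C_s|I|^{2s-1}\mathcal E(I),\qquad \mathcal E(I):=\sum_{\substack{n,m\in I\\ n<m}}\frac{\|y_m-y_n\|^2}{(m-n)^{1+2s}}.$$

*Proof.* Given $l\in I$, choose intervals $I=I^0\supset I^1\supset\dots\supset\{l\}$ with $|I^{i+1}|=\lceil|I^i|/2\rceil\le\frac23|I^i|$. By convexity, the means of $y$ over $I^i$ and $I^{i+1}$ have squared distance at most

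$$\frac1{|I^i||I^{i+1}|}\sum_{n\in I^i}\sum_{m\in I^{i+1}}\|y_n-y_m\|^2\le4|I^i|^{2s-1}\mathcal E(I).$$

Summing the square roots gives $(\operatorname{diam}y(I))^2\le C_s|I|^{2s-1}\mathcal E(I)$. Apply this to each subinterval $[n_k,n_{k+1}]$ of $I$, and note that $\sum_k\mathcal E([n_k,n_{k+1}])\le\mathcal E(I)$. □

Finally, we recall the Hardy–Littlewood maximal theorem [19]. If $\xi\in\ell^2$ and $(\mathcal M\xi)_n:=\sup_{I\ni n}|I|^{-1}\sum_{i\in I}|\xi_i|$, where $I$ runs over finite intervals, then

$$\sum_n(\mathcal M\xi)_n^2\le C\sum_n\xi_n^2. \tag{2.7}$$

## 3. Main Results

We start with the result that uses only (H). For $1\le n\le m$, define

$$\operatorname{osc}[n,m]:=\operatorname{diam}\{v_l:2n\le l\le2m+1\},$$

$$\eta_n:=\min_{1\le k\le n}\max\Big\{\sup_{l\ge k}a_l^{1/3},\ \prod_{l=k}^{n-1}(1-a_l)\Big\},\qquad\Lambda_m:=\sum_{l=1}^mL_l.$$

Under (H), the sequence $(\eta_n)$ lies in $(0,1]$, is nonincreasing, and tends to zero, while $\Lambda_m\ge2$. Both depend only on the scalar parameters. As in [11, 12], the proof compares the iterates with approximate common zeros that are almost nearest to $u$. Here they enter directly through (2.3), which keeps all estimates quadratic.

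**Theorem 3.1.** *Let $A$ and $B$ be maximal monotone with $F\ne\emptyset$, let $(v_n)$ be generated by (1.2), (1.3), and assume (H). If the intervals $[n_k,m_k]$ satisfy*

$$\eta_{n_{k+1}}\le\eta_{n_k}/\Lambda_{m_k}\quad\text{for all }k, \tag{3.1}$$

*then*

$$\sum_k\operatorname{osc}[n_k,m_k]^2\le\frac{140}{\gamma}R^2. \tag{3.2}$$

*Moreover, $(v_n)$ converges strongly to $P_Fu$.*

*Proof.* For $\eta>0$, let

$$F_\eta:=\{y\in K:\rho(y)\le\eta R\},\qquad D(\eta):=\inf_{y\in F_\eta}\|u-y\|^2.$$

The function $D$ is nonincreasing, and $0\le D\le R^2$ because $p\in F_\eta$. For every $w\in K$,

$$\|u-w\|^2\ge D(\eta)-\rho(w)^2/\eta^2, \tag{3.3}$$

since the right side is nonpositive when $w\notin F_\eta$.

Fix $n\le m$. Put $\eta=\eta_n$ and $\eta'=\eta/\Lambda_m$, and let $y\in F_{\eta'}$. Let $k$ attain the minimum in the definition of $\eta_n$, so that $a_l\le\eta^3$ for $l\ge k$. For such $l$, (2.3), (2.5), and (3.3) give

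$$\begin{aligned}\|x_{l+1}-y\|^2\le{}&(1-a_l)\|x_l-y\|^2+a_l\big(\|u-y\|^2-D(\eta)+\eta R^2\big)\\&+\eta(1-a_l)\rho(w_l)^2+4R^2\eta'L_l.\end{aligned}$$

On the other hand, (2.3) and (2.6) give

$$\|x_{l+1}-p\|^2\le(1-a_l)\|x_l-p\|^2+a_lR^2-\tfrac\gamma4(1-a_l)\rho(w_l)^2.$$

Set

$$W_l:=\|x_l-y\|^2+\frac{4\eta}\gamma\|x_l-p\|^2,\qquad M:=\|u-y\|^2-D(\eta)+\Big(1+\frac4\gamma\Big)\eta R^2.$$

The terms containing $\rho(w_l)$ cancel, and we obtain

$$W_{l+1}-M\le(1-a_l)(W_l-M)+4R^2\eta'L_l.$$

Since $\|u-y\|^2\ge D(\eta)$, we have $W_k-M\le4R^2$. Therefore, for $n\le l\le m$,

$$\|x_l-y\|^2\le M+4R^2\eta+4R^2\eta'\sum_{i=1}^{l-1}L_i.$$

By (2.2) and (2.5), each $v\in\{v_{2l},v_{2l+1}\}$ then satisfies

$$\|v-y\|^2\le\|x_l-y\|^2+4R^2a_l+4R^2\eta'L_l\le M+12R^2\eta\le\|u-y\|^2-D(\eta)+\frac{17}\gamma\eta R^2.$$

Using the triangle inequality and taking the infimum over $y\in F_{\eta'}$, we arrive at

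$$\operatorname{osc}[n,m]^2\le4\big(D(\eta_n/\Lambda_m)-D(\eta_n)\big)+\frac{68}\gamma\eta_nR^2. \tag{3.4}$$

Under (3.1), we have $D(\eta_{n_k}/\Lambda_{m_k})\le D(\eta_{n_{k+1}})$ and $\sum_k\eta_{n_k}\le2$. Summing (3.4) gives the bound $4R^2+136R^2/\gamma$, which proves (3.2).

If $(v_n)$ were not Cauchy, there would be an $\varepsilon>0$ and arbitrarily late intervals with oscillation at least $\varepsilon$. As $\eta_n\to0$, infinitely many of them could be chosen to satisfy (3.1), contradicting (3.2). Thus $v_n$, $x_n$, and $w_n$ converge to a common limit $v_*$.

By (2.6), $\rho(v_*)=0$. Hence $v_*\in F$ and $\|u-v_*\|\ge\|u-p\|$. Now (2.3) with $y=p$ gives

$$\|x_{n+1}-p\|^2-\|x_n-p\|^2\le a_n\big(-\|v_*-p\|^2+o(1)\big).$$

Since $\sum a_n=\infty$, it follows that $v_*=p$. □

The following rate of metastability is immediate from (3.2).

**Corollary 3.2.** *Assume (H), and let $\varepsilon>0$ and $\chi:\mathbb N\to\mathbb N$. Put $n_1=1$, and let $n_{k+1}$ be the least $n$ with $\eta_n\le\eta_{n_k}/\Lambda_{n_k+\chi(n_k)}$. Then $\operatorname{osc}[n_k,n_k+\chi(n_k)]<\varepsilon$ for all but at most $140R^2/(\gamma\varepsilon^2)$ values of $k$.*

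For weights of order $1/n$ and bounded step sizes, the separation takes a simple form.

**Corollary 3.3.** *Assume (H), let $a_n\asymp1/n$, and let $(\beta_n)$ and $(\mu_n)$ be bounded. If $n_1<n_2<\cdots$ has at most $\ell$ terms in each interval $[N,N^2]$, then*
$$\sum_k\operatorname{osc}[n_k,n_{k+1}]^2\le C\ell R^2.$$

*Proof.* Taking $k=\lceil\sqrt n\rceil$ in the definition of $\eta_n$ gives $\eta_n\le Cn^{-s}$ for some $s>0$. Also, $\eta_n\ge a_n^{1/3}$ and $\Lambda_m\le Cm$. Hence there is an integer $d$ such that $\eta_{n'}\le\eta_n/\Lambda_m$ whenever $n\le m$, $m\ge2$, and $n'\ge m^{2^d}$. Since $n_{k+\ell}>n_k^2$, Theorem 3.1 applies to the intervals $[n_k,n_{k+1}]$ with $k$ in any fixed residue class modulo $d\ell+1$. □

We now turn to inequalities with no separation. The main step concerns a single nonexpansive map.

**Proposition 3.4.** *For each $c>1/2$, there are a power of two $n_0\ge4c$ and a constant $C$ with the following property. Let $K'\subset H$ be closed and convex, with diameter at most $2R$. Let $T:K'\to K'$ and a map $r$ from $K'$ to a Hilbert space satisfy (2.4), and suppose that $r$ vanishes at some fixed point $p'$ of $T$. If $u,y_{n_0}\in K'$ and*

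$$y_{n+1}=\frac cnu+\Big(1-\frac cn\Big)Ty_n\qquad(n\ge n_0), \tag{3.5}$$

*then $V(y)^2+\sum_n\|r(y_n)\|^2\le CR^2$.*

*Proof.* Translate so that $u=0$. Fix $s$ with $1/2<s<\min\{c,1\}$, and write

$$b_n=1-\frac cn,\qquad q_n=b_n\|Ty_n\|^2\in[0,4R^2],\qquad r_n=r(y_n),\qquad d(n,m)=\|y_m-y_n\|^2.$$

Put $\psi_n=(1-1/n)(1+1/n)^{1-s}=1-s/n+O(n^{-2})$. Choose $n_0=2^{j_0}\ge4c$ so that $\psi_n\ge b_n+(c-s)/(2n)$ for $n\ge n_0$.

*Step 1: a fractional energy estimate.* For $n_0\le n<m$, Lemma 2.2 gives

$$d(n+1,m+1)-b_nb_md(n,m)+\tfrac14\|r_m-r_n\|^2\le c\,\frac{m-n}{nm}(q_m-q_n). \tag{3.6}$$

We multiply by

$$\Omega(n,m):=\frac{nm}{m-n}\int_n^{n+1}\!\!\int_m^{m+1}\phi(\xi,\zeta)\,d\zeta\,d\xi,\qquad\phi(\xi,\zeta):=\frac{(\xi\zeta)^{s-1}}{(\zeta-\xi)^{2s}},$$

and sum over $n_0\le n<m<M$. Because $2s<2$, the integral is finite also for $m=n+1$, and

$$\Omega(n,m)\asymp\frac{(nm)^s}{(m-n)^{1+2s}}. \tag{3.7}$$

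Let $q(\xi)=q_n$ for real $\xi\in[n,n+1)$. The sum of the right sides is $c$ times

$$\iint_{n_0\le\xi<\zeta<M}\phi(\xi,\zeta)\big(q(\zeta)-q(\xi)\big)\,d\zeta\,d\xi=\int_1^{M/n_0}\frac{t^{s-1}}{(t-1)^{2s}}\int_{n_0}^{M/t}\big(q(t\xi)-q(\xi)\big)\frac{d\xi}\xi\,dt.$$

The substitution $\zeta=t\xi$ is legitimate because the integrand vanishes on the diagonal squares and is absolutely integrable on the others. The inner integral equals

$$\int_{M/t}^Mq(\xi)\frac{d\xi}\xi-\int_{n_0}^{tn_0}q(\xi)\frac{d\xi}\xi\le4R^2\log t.$$

Since $0<s<1$, the integral $\int_1^\infty t^{s-1}(t-1)^{-2s}\log t\,dt$ is finite. Thus the right sides have sum at most $CR^2$, uniformly in $M$.

For the left sides, observe that

$$\phi(\xi-1,\zeta-1)\ge(1+1/n)^{1-s}(1+1/m)^{1-s}\phi(\xi,\zeta)$$

on $[n,n+1]\times[m,m+1]$. Hence $\Omega(n-1,m-1)\ge\psi_n\psi_m\Omega(n,m)$. Moreover,

$$\psi_n\psi_m-b_nb_m\ge(\psi_n-b_n)b_m\ge\frac{c-s}{4n}.$$

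Shift both indices in the terms $d(n+1,m+1)$, and discard the nonnegative terms with $m=M$. The unmatched row $n=n_0$ costs at most $CR^2$, since $\sum_m\Omega(n_0,m)<\infty$. Letting $M\to\infty$, we obtain

$$\sum_{n_0\le n<m}\frac{(nm)^s}{(m-n)^{1+2s}}\left(\frac{\|y_m-y_n\|^2}n+\|r_m-r_n\|^2\right)\le CR^2. \tag{3.8}$$

Write $V_j=V_j(y)$. Lemma 2.4, applied to each interval $[2^j,2^{j+1}]$, now gives

$$\sum_{j\ge j_0}V_j^2\le CR^2. \tag{3.9}$$

*Step 2: comparison with stationary points.* Put $\varepsilon_j=2c/2^j$ for $j\ge j_0$. Let $z_j\in K'$ be the fixed point of the contraction $(1-\varepsilon_j)T$, and put $Q_j=(1-\varepsilon_j)\|Tz_j\|^2\in[0,4R^2]$. These are Browder's approximants [20]. As in Halpern's proof of their convergence [5], they satisfy a Pythagorean inequality: by Lemma 2.2,

$$\|z_j-z_i\|^2\le Q_j-Q_i\qquad(i<j). \tag{3.10}$$

Fix $j$, and put $N=2^j$, $d_n=\|y_n-z_j\|^2$, and $d_n'=\|y_n-z_{j+3}\|^2$. For $n\in I_j$, both $\varepsilon_j-c/n$ and $c/n-\varepsilon_{j+3}$ are at least $c/(4N)$. Lemma 2.2 gives

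$$d_n+\frac{d_{n+1}-d_n}{\varepsilon_j-c/n}\le q_n-Q_j,\qquad d_n'+\frac{d_{n+1}'-d_n'}{c/n-\varepsilon_{j+3}}\le Q_{j+3}-q_n.$$

Add these inequalities, so that $q_n$ cancels, and average over $n\in I_j$. With $G^2=d_N+d_N'$, both $|d_n-d_N|$ and $|d_n'-d_N'|$ are at most $V_j(2G+V_j)$ for $N\le n\le2N$. The reciprocals of the two denominators are monotone in $n$ and at most $4N/c$. Summation by parts therefore yields

$$G^2\le Q_{j+3}-Q_j+CV_j(G+V_j).$$

Consequently $\|y_{2^j}-z_j\|^2\le G^2\le2(Q_{j+3}-Q_j)+CV_j^2$. By (3.9), the sum of these bounds is at most $CR^2$. Now (3.10) and Lemma 2.3 give $V(y)\le CR$.

*Step 3: the residuals.* The sequence $(y_n)$ converges and $Ty_n-y_{n+1}\to0$. Hence (2.4), applied to $y_n$ and $p'$, shows that $r_n\to0$. Define nonnegative numbers $X_j$ and $Y_j$ by

$$X_j^2=\sum_{n\in I_j}\|r_n\|^2,\qquad Y_j^2=2^{-j-1}\sum_{n\in I_j}\sum_{m\in I_{j+1}}\|r_n-r_m\|^2.$$

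By (3.8), $\sum Y_j^2\le CR^2$. Minkowski's inequality gives $X_j\le Y_j+2^{-1/2}X_{j+1}$. As $2^{-j/2}X_j\to0$, it follows that $X_j\le\sum_{i\ge0}2^{-i/2}Y_{j+i}$. Thus $\sum X_j^2\le CR^2$. □

To pass from $(x_n)$ to $(v_n)$, note that $\|v_{2n+1}-x_{n+1}\|\le2Ra_n$. Comparing $(v_2,v_3,v_4,v_5,\dots)$ with $(x_1,x_2,x_2,x_3,\dots)$, we get

$$V(v)^2\le C\Big(R^2+V(x)^2+\sum_n\|x_n-v_{2n}\|^2+R^2\sum_na_n^2\Big). \tag{3.11}$$

**Theorem 3.5.** *Let $A$ and $B$ be maximal monotone with $F\ne\emptyset$, and assume (H). Suppose that $a_n=c/n+O(n^{-2})$ with $c>1/2$, and that*

$$\beta_n=\beta_*+O(1/n),\qquad\mu_n=\mu_*+O(1/n),\qquad\gamma_n=\gamma_*+O(1/n)$$

*for some $\beta_*,\mu_*,\gamma_*$. Then the sequence generated by (1.2), (1.3) satisfies $V(v)\le CR$.*

*Proof.* Let $T=((1-\gamma_*)I+\gamma_*J^A_{\beta_*})J^B_{\mu_*}$, and let $r$ be its residual. Since $\theta_n=\gamma_*+O(1/n)$, (2.1) gives $\|T_ny-Ty\|\le C\|r(y)\|/n$ for every $y$.

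Define $(y_n)$ by (3.5) with $y_{n_0}=x_{n_0}$, and put $e_n=\|x_n-y_n\|$. Then

$$e_{n+1}\le\Big(1-\frac cn\Big)e_n+\frac{\xi_n}n,\qquad\xi_n:=C\Big(\|r(y_n)\|+\frac Rn\Big). \tag{3.12}$$

Proposition 3.4 gives $V(y)\le CR$ and $\sum\xi_n^2\le CR^2$.

Let $\varepsilon=c-1/2$. Square (3.12), using $(X+Y)^2\le(1+\varepsilon/n)X^2+(1+n/\varepsilon)Y^2$. Since

$$(1+\varepsilon/n)(1-c/n)^2=1-(1+\varepsilon)/n+O(n^{-2}),$$

we obtain, beyond an index depending only on $c$,

$$ne_{n+1}^2\le(n-1)e_n^2-\frac\varepsilon2e_n^2+C\xi_n^2.$$

Summing, and using $e_n\le2R$ for the initial terms, gives $\sum e_n^2\le CR^2$. Hence $V(x)\le CR$. Finally, (2.1) gives $\|x_n-v_{2n}\|\le e_n+C\|r(y_n)\|$, and (3.11) completes the proof. □

For subdifferentials, the parameters may oscillate and no threshold on $na_n$ is needed. The step sizes may also tend to zero or to infinity, at different speeds.

**Theorem 3.6.** *Let $A=\partial f$ and $B=\partial g$, where $f$ and $g$ are proper, lower semicontinuous, and convex, and have a common minimizer. Suppose that $\gamma_n\ge\gamma>0$ and*

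$$a_n\asymp1/n,\qquad\beta_n\asymp n^\sigma,\qquad\mu_n\asymp n^{\sigma'}\qquad(n\geq1),$$

*where $\sigma,\sigma'>-1$. Then the sequence generated by (1.2), (1.3) satisfies $V(v)\le CR$ and converges strongly to $P_Fu$.*

*Proof.* We may assume that $u=0$ and $\min f=\min g=0$.

*Step 1: an inequality for one cycle.* For a nonnegative, proper, lower semicontinuous, convex function $\varphi$, let
$$\widehat\varphi(y)=\min_w\{\varphi(w)+\|y-w\|^2\}$$
be its Moreau envelope. If $x^+=J_1^{\partial\varphi}x$, then the subgradient inequality gives, for every $w$,

$$\|x^+-y\|^2\le\|x-y\|^2-\|x-x^+\|^2+2\varphi(w)-2\varphi(x^+)+2\|x-x^+\|\|y-w\|.$$

Consequently

$$\|x^+-y\|^2\le\|x-y\|^2-\tfrac12\|x-x^+\|^2-2\varphi(x^+)+2\widehat\varphi(y). \tag{3.13}$$

Let $h_j$ be the sum of the envelopes of $2^{j\sigma}f$ and $2^{j\sigma'}g$. It is nonnegative, continuous, and convex, and it vanishes exactly on $F$. Since $\min\{1,t\}\widehat\varphi\le\widehat{t\varphi}\le\max\{1,t\}\widehat\varphi$, we have

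$$2^jh_j\ge\nu\,2^{j-1}h_{j-1},\qquad h_j\le Ch_{j-1},\qquad\text{where }\nu:=2^{1+\min\{0,\sigma,\sigma'\}}>1. \tag{3.14}$$

Let $n\in I_j$ and $v'=J^A_{\beta_n}v_{2n}$. As $w_n=(1-\theta_n)v_{2n}+\theta_nv'$,

$$h_j(w_n)\le2^{j\sigma}f(v')+2^{j\sigma'}g(v_{2n})+\|v_{2n}-v'\|^2.$$

Apply (3.13) to $\mu_ng$ at $x_n$ and to $\beta_nf$ at $v_{2n}$. By convexity and $\theta_n\ge\gamma$, there is a constant $\kappa>0$, depending only on the parameters, such that

$$\|w_n-y\|^2\le\|x_n-y\|^2-4\kappa\big(h_j(w_n)+\|x_n-v_{2n}\|^2\big)+Ch_j(y). \tag{3.15}$$

Choose $\tau>0$ with $\tau na_n\le\kappa$ for all $n$, and $j_0\ge1$ with $a_n\le1/2$ for $n\ge2^{j_0}$. Let $z_j$ minimize $\Psi_j(y):=\|y\|^2+\tau2^jh_j(y)$, and put $Q_j=\Psi_j(z_j)\le\|p\|^2\le R^2$. For $n\in I_j$ and $j\ge j_0$, define

$$E_n:=a_n\big(\Psi_j(w_n)-Q_j\big)+\kappa\big(h_j(w_n)+\|x_n-v_{2n}\|^2\big)\ge0.$$

Combining (2.3) and (3.15), we get, for every $y\in H$,

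$$\|x_{n+1}-y\|^2+E_n\le(1-a_n)\|x_n-y\|^2+Ch_j(y)+a_n(\|y\|^2-Q_j)+4a_n^2R^2. \tag{3.16}$$

*Step 2: dyadic times.* The functions $\Psi_j$ increase with $j$, and $\Psi_i(y)\ge Q_i+\|y-z_i\|^2$. Hence $\|z_j-z_i\|^2\le Q_j-Q_i$ for $i<j$. By (3.14),

$$\Delta_j:=Q_j-Q_{j-1}\ge\Psi_j(z_j)-\Psi_{j-1}(z_j)\ge\tau(1-1/\nu)\,2^jh_j(z_j).$$

Put $e_j=\|x_{2^j}-z_j\|$. Since $a_n\asymp1/n$, there is a constant $\vartheta\in(0,1)$ with $\prod_{n\in I_j}(1-a_n)\le\vartheta^2$. Use (3.16) with $y=z_j$ throughout $I_j$, noting that $\|z_j\|^2\le Q_j$. This gives

$$e_{j+1}\le\vartheta e_j+C(\Delta_j+\Delta_{j+1}+2^{-j}R^2)^{1/2},\qquad\sum_{n\in I_j}E_n\le e_j^2+C(\Delta_j+2^{-j}R^2).$$

As $\sum\Delta_j\le R^2$ and $e_{j_0}\le3R$, we conclude that

$$\sum_{j\ge j_0}e_j^2+\sum_{n\ge2^{j_0}}E_n\le CR^2. \tag{3.17}$$

*Step 3: times within a dyadic interval.* Put $\xi_i=(E_i+R^2/i^2)^{1/2}$ for $i\ge2^{j_0}$, and $\xi_i=0$ otherwise. Let $j>j_0$ and $2^j\le k<l\le2^{j+1}$. Put $\ell=l-k$ and $\ell'=\lceil\ell/2\rceil$, and choose $i\in[k-\ell',k)$ for which $\xi_i$ is smallest. Then $i\ge2^{j-1}$.

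Apply (3.16) with $y=w_i$ at the times $i<n<l$. Such an $n$ lies in the dyadic block of $i$ or in the next one, and $a_n\le Ca_i$. By (3.14) and the monotonicity of $(Q_j)$, the last three terms in (3.16) have sum at most $C\xi_i^2$. Also, $\|x_{i+1}-w_i\|^2\le4a_i^2R^2\le C\xi_i^2$. Since $l-i\le2\ell$, both $\|x_k-w_i\|^2$ and $\|x_l-w_i\|^2$ are at most $C\ell\xi_i^2$.

The mean of $\xi$ over $[k-\ell',l)$ is at least $\xi_i/3$. Therefore

$$\|x_l-x_k\|^2\le C\ell\xi_i^2\le C\sum_{k\le n<l}(\mathcal M\xi)_n^2.$$

By (2.7) and (3.17), $\sum_{j>j_0}V_j(x)^2\le CR^2$. Lemma 2.3 gives $V(x)\le CR$, and then (3.11) and (3.17) give $V(v)\le CR$.

In particular, $v_n$ and $x_n$ converge to some $v_*$, and $z_j\to v_*$ by (3.17). We have $\|v_*\|\le\|p\|$. Moreover, (3.14) gives $h_0(z_j)\le\nu^{-j}R^2/\tau\to0$. Thus $v_*\in F$, and so $v_*=p$. □

The next result shows the limits of these inequalities. We use the parameters

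$$\alpha_n=\delta_n=0,\qquad\gamma_n=\mu_n=1,\qquad\lambda_1=1,\qquad\lambda_n=c/n\quad(n\ge2), \tag{3.18}$$

where $0<c\le1$, and we take $v_0=u$. Then $x_1=u$ and $a_n=c/(n+1)$. The space is $\ell^2(\mathbb C)$, viewed as a real Hilbert space. All operators below are bounded, diagonal, and monotone, with $F=\{0\}$, so $R=\|u\|$.

**Proposition 3.7.** *With the parameters (3.18), the following statements hold.*

(a) *Let $c=1$ and $\beta_n=1$. For any intervals $[n_k,m_k]$ with $m_k\ge100n_k$, there are subdifferentials $A$ and $B$ such that $\operatorname{osc}[n_k,m_k]\ge\frac34|u_k|$ for every $u=(u_k)\in\ell^2$ and every $k$.*

(b) *Let $c\le1/2$ and $\beta_n=1$. There are $A$, $B$, and $u$ for which $V(v)=\infty$.*

(c) *Let $c=1$. Suppose that $n_{k+1}\ge8n_k$ and that the number of terms of $(n_k)$ in $[N,N^2]$ is unbounded in $N$. There are $\beta_n\in\{1,2\}$, operators $A$ and $B$, and a vector $u$ such that*
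$$\sum_k\|v_{2n_{k+1}}-v_{2n_k}\|^t=\infty\quad\text{for every }t>0.$$

*Proof.* (a) Let $B=0$, and let $A$ have diagonal entries $\omega_k=1/(10n_k)$. The $k$th coordinate of $v_{2n}=x_n$ is $u_k$ times

$$\frac1n\sum_{l=0}^{n-1}(1+\omega_k)^{-l}.$$

This factor is at least $1-n_k\omega_k=0.9$ at $n=n_k$. It is at most $(1+\omega_k)/(m_k\omega_k)\le0.11$ at $n=m_k$.

(b) First work in $\mathbb C$, with $A=\mathrm i\omega$, $\omega>0$, $B=0$, and $u=1$. Put $P_0=0$ and $P_n=\prod_{l=1}^{n-1}(1-a_l)^{-1}$. Then $P_n/n^c$ has a positive limit, and

$$v_{2n}=x_n=\frac1{P_n}\sum_{l=1}^n(P_l-P_{l-1})(1+\mathrm i\omega)^{l-n}.$$

Fix $t>0$, put $n=\lfloor t/\omega\rfloor$, and let $\omega\to0$. The probability measures with masses $(P_l-P_{l-1})/P_n$ at the points $l\omega$ converge weakly to $ct^{-c}s^{c-1}ds$ on $[0,t]$. Also, $(1+\mathrm i\omega)^{l-n}-e^{-\mathrm i(t-l\omega)}\to0$ uniformly in $l$. Thus

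$$x_{\lfloor t/\omega\rfloor}\longrightarrow X(t):=ct^{-c}e^{-\mathrm it}\int_0^ts^{c-1}e^{\mathrm is}\,ds.$$

As $t\to\infty$, the integral tends to $\Gamma(c)e^{\mathrm i\pi c/2}\ne0$. Hence $|X(\pi(k+1))-X(\pi k)|\sim2c\Gamma(c)(\pi k)^{-c}$, which is not square summable. Consequently the scalar value of $V(v)$ tends to infinity as $\omega\to0$. Choose $\omega_j\le1$ for which it exceeds $4^j$, and take the direct sum with $u_j=2^{-j}$.

(c) For $n_{k-1}\le n<n_k$, put $\beta_n=1$ if $k$ is even and $\beta_n=2$ if $k$ is odd. Put $\beta_n=1$ for $n<n_1$. Again work first in $\mathbb C$, now with $A=\mathrm i\omega$, $B=-\mathrm i\omega$, and $u=1$. Then $|x_n|\le1$ and $(n+1)x_{n+1}=1+nT_nx_n$. With $n=n_{k-1}$, $m=n_k$, and $T=T_n$, we have

$$mx_m=nT^{m-n}x_n+\sum_{l=0}^{m-n-1}T^l.$$

Suppose that $32/\omega\le m\le1/(8\omega^2)$, which forces $\omega\le1/256$.

If $k$ is even, then $T=(1+\omega^2)^{-1}$ and $T^l\ge7/8$ for $l\le m$. Hence $|x_m|\ge(7/8)^2-1/8$, and so $|v_{2m}|=|x_m|/|1-\mathrm i\omega|\ge1/2$.

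If $k$ is odd, then $T=(1+2\omega^2+\mathrm i\omega)^{-1}$ and $|1-T|\ge\omega/2$. Hence $|v_{2m}|\le|x_m|\le1/8+4/(m\omega)\le1/4$.

Thus $|v_{2n_{k+1}}-v_{2n_k}|\ge1/4$ whenever $n_k$ and $n_{k+1}$ both lie in $[32/\omega,1/(8\omega^2)]$. For $\omega=32/N$, this interval is $[N,N^2/8192]$. It contains all but at most five of the terms of $(n_k)$ in $[N,N^2]$. We can therefore choose $\omega_j\le1$ producing at least $2^{j^2}$ such jumps. In the direct sum with $u_j=2^{-j}$, the series in (c) is at least $2^{j^2}2^{-(j+2)t}$ for every $j$, so it diverges. □

*Remark 3.8.* By (a), the exponent $2$ cannot be lowered in Theorems 3.1, 3.5, and 3.6, and the order $R^2/\varepsilon^2$ in Corollary 3.2 is optimal. By (b), the range $c>1/2$ in Theorem 3.5 cannot be enlarged. By (c), among sequences with $n_{k+1}\ge8n_k$, the sparseness condition in Corollary 3.3 is necessary as well as sufficient. The scalar examples in (c) have fixed parameters satisfying (H), $R=1$, and arbitrarily many jumps of size $1/4$. So the conclusion of Theorem 3.5 is false under (H) alone.

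All our estimates concern the exact iteration; we make no claim about the variation of the inexact iterates of [1, Theorem 3.2]. For $B=0$ and $\lambda_n=0$, the theorems apply to the exact contraction proximal point method of Yao and Noor [21]. For $A=0$ and $\alpha_n=0$, they apply to the exact regularization method of Xu [22]. We also obtain the following result for Halpern's iteration.

**Corollary 3.9.** *Let $T$ be a nonexpansive self-map of a closed convex set $S\subset H$, with a fixed point $p'$. Let $u,x_1\in S$ and $x_{n+1}=a_nu+(1-a_n)Tx_n$, where $a_n\in[0,1]$ and $a_n=c/n+O(n^{-2})$ with $c>1/2$. Then, for all $n_1<n_2<\cdots$,*

$$\sum_k\|x_{n_{k+1}}-x_{n_k}\|^2\le C\max\{\|u-p'\|^2,\|x_1-p'\|^2\},$$

*where $C$ depends only on $(a_n)$.*

*Proof.* Let $K'$ be the intersection of $S$ with the closed ball about $p'$ of radius $\max\{\|u-p'\|,\|x_1-p'\|\}$. Apply Proposition 3.4 with $r=0$, and compare $(x_n)$ with (3.5) through (3.12), as in the proof of Theorem 3.5. □

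If $T$ is linear, $x_1=u$, and $a_n=1/(n+1)$, then $x_n=\frac1n\sum_{l=0}^{n-1}T^lu$. Apart from the value of the constant, Corollary 3.9 therefore extends the inequality of Jones, Ostrovskii, and Rosenblatt [14] to the nonlinear setting of Wittmann's theorem [6].

## References

[1] O. A. Boikanyo, "A proximal point method involving two resolvent operators," *Abstract and Applied Analysis*, vol. 2012, Article ID 892980, 2012.

[2] L. M. Bregman, "The method of successive projection for finding a common point of convex sets," *Soviet Mathematics Doklady*, vol. 6, pp. 688–692, 1965.

[3] H. S. Hundal, "An alternating projection that does not converge in norm," *Nonlinear Analysis*, vol. 57, pp. 35–61, 2004.

[4] H. H. Bauschke, P. L. Combettes, and S. Reich, "The asymptotic behavior of the composition of two resolvents," *Nonlinear Analysis*, vol. 60, pp. 283–301, 2005.

[5] B. Halpern, "Fixed points of nonexpanding maps," *Bulletin of the American Mathematical Society*, vol. 73, pp. 957–961, 1967.

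[6] R. Wittmann, "Approximation of fixed points of nonexpansive mappings," *Archiv der Mathematik*, vol. 58, pp. 486–491, 1992.

[7] O. A. Boikanyo and G. Moroşanu, "A contraction proximal point algorithm with two monotone operators," *Nonlinear Analysis*, vol. 75, pp. 5686–5692, 2012.

[8] "Sharp vanishing-resolvent thresholds for viscosity equilibrium and split fixed-point iterations," preprint, arXiv:2612.09454, 2026.

[9] F. Lieder, "On the convergence rate of the Halpern-iteration," *Optimization Letters*, vol. 15, pp. 405–418, 2021.

[10] P. Barros, V. Guigues, R. Behling, and L.-R. Santos, "New operator designs for Halpern iterations with explicit rates under Hölder error bounds," preprint, arXiv:2601.14451, 2026.

[11] U. Kohlenbach, "On quantitative versions of theorems due to F. E. Browder and R. Wittmann," *Advances in Mathematics*, vol. 226, pp. 2764–2795, 2011.

[12] B. Dinis and P. Pinto, "Effective metastability for a method of alternating resolvents," arXiv:2101.12675, 2021.

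[13] U. Kohlenbach and P. Safarik, "Fluctuations, effective learnability and metastability in analysis," *Annals of Pure and Applied Logic*, vol. 165, pp. 266–304, 2014.

[14] R. L. Jones, I. V. Ostrovskii, and J. M. Rosenblatt, "Square functions in ergodic theory," *Ergodic Theory and Dynamical Systems*, vol. 16, pp. 267–305, 1996.

[15] J. Avigad and J. Rute, "Oscillation and the mean ergodic theorem for uniformly convex Banach spaces," *Ergodic Theory and Dynamical Systems*, vol. 35, pp. 1009–1027, 2015.

[16] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd edition, Springer, 2017.

[17] R. L. Jones, A. Seeger, and J. Wright, "Strong variational and jump inequalities in harmonic analysis," *Transactions of the American Mathematical Society*, vol. 360, pp. 6711–6742, 2008.

[18] P. Friz and N. Victoir, "A variation embedding theorem and applications," *Journal of Functional Analysis*, vol. 239, pp. 631–637, 2006.

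[19] G. H. Hardy and J. E. Littlewood, "A maximal theorem with function-theoretic applications," *Acta Mathematica*, vol. 54, pp. 81–116, 1930.

[20] F. E. Browder, "Convergence of approximants to fixed points of nonexpansive nonlinear mappings in Banach spaces," *Archive for Rational Mechanics and Analysis*, vol. 24, pp. 82–90, 1967.

[21] Y. Yao and M. A. Noor, "On convergence criteria of generalized proximal point algorithms," *Journal of Computational and Applied Mathematics*, vol. 217, pp. 46–55, 2008.

[22] H.-K. Xu, "A regularization method for the proximal point algorithm," *Journal of Global Optimization*, vol. 36, pp. 115–125, 2006.
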